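# Learning Dense DAGs from Few Root Causes under Correlated Gaussian Noise with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a directed acyclic graph (DAG) on $d$ nodes when its root causes are hidden in Gaussian noise of unknown covariance. Such noise includes measurement noise and hidden confounders of all pairs of nodes, and it makes regression inconsistent. We assume independent sub-Gaussian root causes of comparable scale, fourth cumulants and edge weights bounded away from zero, and bounded noise variance in each structural equation. The bound on the noise may be any constant.

We give a polynomial-time algorithm that finds a topological order from $O(d)$ samples, with no condition on the density, depth, or condition number of the DAG. If the weights and the spectral norm of the noise covariance are also bounded, we recover every edge from $O(d\log d)$ samples. Both bounds are optimal in $d$. For bounded degrees, weights, and data variances, $O(\log d)$ samples suffice.

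## 1 Introduction

We consider data on the nodes of an unknown DAG, generated by a linear structural equation model (SEM). Misiakos et al. (2023) proposed to view such data as the effect of few root causes: sparse inputs that propagate along the edges, with noise added to both the input and the measured output. Their method SparseRC recovers large DAGs from a small multiple of $d$ samples when the noise is low, and it degrades when the noise is raised or amplified by the weights. Their identifiability theorem excludes measurement noise. Their recovery theorem excludes all noise and uses exponentially many samples. They list the missing guarantee under noise as a limitation.

The difficulty is that measurement noise makes the error of a structural equation correlated with the parents. Hidden confounders do the same. Regression then gives wrong weights and false edges, even with infinite data and a known order.

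If the noise is Gaussian, the DAG is still identifiable (Chen and Chan, 2013; Zhang et al., 2018), and one can apply algorithms for noisy independent component analysis (ICA). This ignores acyclicity, at a price. For general mixing matrices, low-degree polynomial algorithms need about $d^2$ samples even without noise (Auddy and Yuan, 2025).

In this paper we show that acyclicity removes this cost. We replace regression by a procedure that uses the current residual to find its own instrumental variables, each by one eigenvector computation.

**Contributions.** All upper bounds hold under Definition 1 below and are attained in polynomial time.

- We find a topological order from $O(d)$ samples, whatever the correlations of the noise. For bounded out-degrees and weights, the same algorithm finds all edges (Theorem 1).
- We find all edges of an arbitrarily dense DAG from $O(d\log d)$ samples, if the weights and the spectral norm of the noise covariance are bounded (Theorem 2).
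- We reduce the sample size to $O(\log d)$ for bounded degrees, weights, and data variances (Theorem 3).
- We prove that the first two bounds cannot be improved, even for uncorrelated noise (Theorem 4). Thus, in these classes, Gaussian confounding and measurement noise change the worst-case sample size by only a constant factor.

## 2 Linear SEMs, Root Causes, and Noise

We first fix the notation, then state our assumptions and check them on an example.

**DAG.** Let $A=(a_{ij})\in\mathbb R^{d\times d}$, $d\ge2$, be the weighted adjacency matrix of a DAG, with $a_{ij}\ne0$ exactly when $i$ is a parent of $j$. The matrix $T=(I-A)^{-1}$ is its reflexive-transitive closure. The entry $T_{ij}$ is the sum, over all paths from $i$ to $j$, of the product of the weights.

**Linear SEM.** In the model of Misiakos et al. (2023), a sample is the row vector $x=(c+N_c)T+N_x$, with root causes $c$, input noise $N_c$, and measurement noise $N_x$. Setting $g=N_c+N_x(I-A)$ gives

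$$x=xA+z,\qquad z=c+g. \tag{1}$$

We observe $n$ independent copies of $x$.

### 2.1 Noise model

We impose no structure on the covariance of $g$.

**Definition 1.** Let $K\ge2$. Model (1) is *$K$-regular* if the following hold.

1. The $c_j$ are independent. Each has variance at least $1/K$, has fourth cumulant $\kappa_j$ with $|\kappa_j|\ge1/K$, and satisfies $\mathbb E e^{t(c_j-\mathbb Ec_j)}\le e^{Kt^2/2}$ for all $t$.
2. The vector $g$ is Gaussian and independent of $c$, and $\operatorname{Var}g_j\le K$ for all $j$.
3. Every nonzero weight has magnitude at least $1/K$.

Our algorithms are given $K$, but not the distributions. The root causes need not be identically distributed. Paths may cancel, so faithfulness is not assumed. The variances of $x$ may grow exponentially with the depth.

### 2.2 Example: Pollution model

In the river network of Misiakos et al. (2023), $c_j$ is the pollution released at city $j$. As in their experiments, let $c_j$ be uniform on $[0,1]$ with probability $p$ and zero otherwise. For $0<p\le1/5$,

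$$\kappa_j=\tfrac15p-\tfrac56p^2+p^3-\tfrac38p^4\ge p/30,\qquad \operatorname{Var}c_j\ge p/30 .$$

If $N_c$ and $N_x$ have independent Gaussian entries with variances $\sigma_c^2$ and $\sigma_x^2$, then

$$\operatorname{Var}g_j=\sigma_c^2+\sigma_x^2\Big(1+\sum_ia_{ij}^2\Big),\qquad \|\operatorname{Cov}g\|=\sigma_c^2+\sigma_x^2\|I-A\|^2 .$$

Fix $p$, the maximum degree, and a range of weights that excludes zero. Then $K$ is independent of $d$ for *every* fixed pair of noise levels, including levels far above the root causes. We may also add a Gaussian factor, such as rainfall, that acts on all cities at once.

## 3 Learning the DAG

We first show that certain matrices of fourth cumulants can be estimated uniformly from $O(d)$ samples. We use them to learn the order, then turn to the edges, and end with lower bounds.

Constants in exponents $O(1)$ are absolute. Running times count operations on real numbers, with eigendecompositions at polynomial cost.

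### 3.1 Fourth cumulants

Replacing each pair of samples $x,x'$ by $(x-x')/\sqrt2$ preserves $A$, the covariances, and the sub-Gaussian bound, and halves each $\kappa_j$. After doubling $K$, we may therefore assume that $c$ and $g$ are symmetric about zero.

A *form* is a random variable $y=xw$ with $w\in\mathbb R^d$. Algorithms store it as $w$. We write $\|y\|$ for its standard deviation and $[y]=Tw$ for its coefficient vector in terms of $z$, so that $y=\sum_l[y]_lz_l$. Definition 1 gives

$$\|[y]\|_2^2\le K\|y\|^2,\quad \|z_l\|^2\le2K,\quad |\kappa_l|\le16K^2,\quad \mathbb Ee^{ty}\le e^{K^2t^2\|y\|^2/2}. \tag{2}$$

Fourth cumulants are multilinear, add over independent vectors, and vanish for Gaussians. Hence

$$\operatorname{cum}(y_1,y_2,y_3,y_4)=\sum_l\kappa_l[y_1]_l[y_2]_l[y_3]_l[y_4]_l . \tag{3}$$

We work with the symmetric bilinear map $B_y(f,h)=\operatorname{cum}(y,y,f,h)$. With $\hat{\mathbb E}$ the sample mean and $t$ a truncation level, we estimate it by

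$$\hat B_y(f,h)=\hat{\mathbb E}\big[\min(y^2,t)fh\big]-\hat{\mathbb E}[y^2]\,\hat{\mathbb E}[fh]-2\,\hat{\mathbb E}[yf]\,\hat{\mathbb E}[yh].$$

Projections, eigenvectors, and singular values on the space of forms refer to the inner product $\langle f,h\rangle_n=\hat{\mathbb E}[fh]$, with norm $\|\cdot\|_n$. Put $\rho=2\sqrt K$.

**Lemma 1.** Let $0<\delta<1$. For a suitable $t=(K/\delta)^{O(1)}$ and $n=(K/\delta)^{O(1)}d$, the following holds with probability at least $1-e^{-3d}$. For all forms $f,h,y$ with $\|y\|_n\le2\rho$,

$$\tfrac12\|f\|^2\le\|f\|_n^2\le2\|f\|^2,\qquad |\hat B_y(f,h)-B_y(f,h)|\le\delta\|f\|_n\|h\|_n .$$

*Proof.* See Appendix A. ∎

The bound is uniform, so we may reuse the same samples in any number of adaptive steps. On its event, (2) and (3) give

$$\|z_l\|_n\le\rho,\qquad\|[f]\|_2^2\le2K\|f\|_n^2,\qquad|\operatorname{cum}(y_1,\dots,y_4)|\le64K^4\prod_k\|y_k\|_n . \tag{4}$$

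### 3.2 Learning the order

**Theorem 1.** Let the model be $K$-regular and $0<\varepsilon<1$. From $(K/\varepsilon)^{O(1)}d$ samples, in time polynomial in their number, one can compute an order of the nodes and a matrix $\hat A$ such that, with probability at least $1-e^{-3d}$, the order is topological and

$$|\hat a_{ij}-a_{ij}|\le\varepsilon\Big(1+\sum_l|a_{il}|\Big)\quad\text{for all }i,j.$$

In particular, if $\sum_l|a_{il}|\le K$ for all $i$, then $K^{O(1)}d$ samples give the exact edge set.

We may assume $\varepsilon\le1/(100K^2)$. Set

$$\eta=\frac{\varepsilon^2}{8K^2},\qquad\delta=\frac{\eta}{50K},\qquad\beta=130K^4\rho .$$

For the rest of this subsection, assume the event of Lemma 1.

Call a set $P$ of nodes *closed* if it contains the parents of its members. For closed $P$,

$$\mathcal H_P:=\operatorname{span}\{x_i:i\in P\}=\operatorname{span}\{z_i:i\in P\}.$$

A node $j\notin P$ is *ready* if all its parents lie in $P$. In that case $z_j\in x_j+\mathcal H_P$, and we search this affine space for it.

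By (3), $z_j$ is the only point $y$ of this space with $\operatorname{cum}(y,f,f,f)=0$ for all $f\in\mathcal H_P$. These conditions are linear in $y$, but finding a strongly violated one means maximizing a cubic form. We avoid this by inserting the current $y$ twice.

**Cleaning step.** Let $y\in x_j+\mathcal H_P$ with $\|y\|_n\le2\rho$. Compute $f\in\mathcal H_P$ with $\|f\|_n=1$ that maximizes $|\hat B_y(f,f)|$. This is an eigenvector problem. If the maximum is at most $\eta$, or if $P$ is empty, call $y$ *clean*. Otherwise define $b\in\mathcal H_P$ by

$$\langle b,h\rangle_n=\operatorname{sign}\big(\hat B_y(f,f)\big)\,\hat B_f(y,h)\quad\text{for all }h\in\mathcal H_P,$$

and replace $y$ by $y-\frac{\eta}{2\beta^2}b$.

**Lemma 2.** Let $P$ be closed and $j$ ready. A cleaning step on a form that is not clean decreases $\|y-z_j\|_n^2$ by at least $\eta^2/(4\beta^2)$.

*Proof.* The form $\Delta=y-z_j$ lies in $\mathcal H_P$ and has $\|\Delta\|_n\le3\rho$. Since $[f]_j=0$, equation (3) gives $\operatorname{cum}(f,f,y,z_j)=0$. Therefore

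$$B_f(y,\Delta)=\operatorname{cum}(f,f,y,y)=B_y(f,f).$$

Applying Lemma 1 to both sides yields $\langle b,\Delta\rangle_n\ge\eta-\delta-6\rho^2\delta\ge\eta/2$. By (4) and Lemma 1, $\|b\|_n\le(64K^4+1)2\rho\le\beta$. The squared distance thus decreases by at least $\eta^2/(2\beta^2)-\eta^2/(4\beta^2)$. ∎

The second largest singular value $s_2$ of $\hat B_y$ then tells us whether $j$ is ready.

**Lemma 3.** Let $P$ be closed, $j\notin P$, and $y\in x_j+\mathcal H_P$ clean. Then $|[y]_l|\le\varepsilon$ for all $l\in P$. Moreover, $j$ is ready if and only if $s_2(\hat B_y)\le1/(16K^4)$.

*Proof.* For $l\in P$ we have $z_l\in\mathcal H_P$, so

$$|\kappa_l|[y]_l^2=|B_y(z_l,z_l)|\le(\eta+\delta)\rho^2\le\varepsilon^2/K. \tag{5}$$

This proves the first claim.

If $j$ is ready, then

$$B_y(f,h)=\kappa_j[f]_j[h]_j+\sum_{l\in P}\kappa_l[y]_l^2[f]_l[h]_l .$$

The first term has rank one. By (4) and (5), the sum has operator norm at most $2\varepsilon^2$. Hence $s_2(\hat B_y)\le2\varepsilon^2+\delta<1/(16K^4)$.

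If $j$ is not ready, let $l$ be the topologically last parent of $j$ outside $P$. A path from $l$ to $j$ of length at least two would enter $j$ through a later parent. That parent would be a descendant of $l$, and so lie outside the closed set $P$. Thus there is no such path, and $T_{lj}=a_{lj}$.

Forms in $\mathcal H_P$ have zero coefficients outside $P$, so $[y]_j=1$ and $[y]_l=a_{lj}$. The matrix of $B_y$ on the pair $(z_j,z_l)$ is therefore

$$\operatorname{diag}(\kappa_j,\ \kappa_la_{lj}^2). \tag{6}$$

Both entries have magnitude at least $K^{-3}$. The map $(u,v)\mapsto uz_j+vz_l$ has squared norm at most $2\rho^2=8K$. Hence $s_2(B_y)\ge1/(8K^4)$, and $s_2(\hat B_y)\ge1/(8K^4)-\delta>1/(16K^4)$. ∎

**Algorithm.** Start with $P=\emptyset$ and repeat the following $d$ times.

1. For each $j\notin P$, initialize $y$ as the least-squares residual of $x_j$ on $\mathcal H_P$. Apply cleaning steps until $y$ is clean. Skip $j$ if $\|y\|_n$ ever exceeds $2\rho$, or if more than $4\beta^2\rho^2/\eta^2$ updates are needed.
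2. Choose a node $j$ whose clean form satisfies $s_2(\hat B_y)\le1/(16K^4)$.
3. Define column $j$ of $\hat A$ by $y=x_j-\sum_{i\in P}\hat a_{ij}x_i$, and append $j$ to $P$.

*Proof of Theorem 1.* Suppose that $P$ is closed and does not contain all nodes. Then a ready node $j$ exists. Its initial residual equals $z_j$ minus the projection of $z_j$ onto $\mathcal H_P$, so $\|y-z_j\|_n\le\rho$. By Lemma 2 this distance only decreases. Hence $\|y\|_n\le2\rho$ throughout, and $y$ becomes clean within the allowed number of updates.

By Lemma 3, step 2 can be carried out, and it only chooses ready nodes. So $P$ stays closed and the order is topological.

For the chosen node, $y=z_j+\sum_{l\in P}[y]_lz_l$. Comparing the coefficients of $x_i$ gives

$$a_{ij}-\hat a_{ij}=\sum_{l\in P}(I-A)_{il}\,[y]_l, \tag{7}$$

and Lemma 3 gives the error bound. Under the additional row bound, the error is below $1/(2K)$, so thresholding at $1/(2K)$ gives the edges. The algorithm solves $(K/\varepsilon)^{O(1)}d^2$ linear algebra problems of polynomial size. ∎

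### 3.3 Learning the edges

If a node has many children, (7) sums many errors and Theorem 1 no longer determines the edges from $O(d)$ samples. In this case we use the clean forms to build instruments and correct the weights on fresh samples.

**Theorem 2.** Let the model be $K$-regular with $\|\operatorname{Cov}g\|\le K$. Let $R$ be a given bound on the Euclidean norms of the rows of $I-A$, let $0<\tau\le1$, and put $D=d+R^2/\tau^2$. From $K^{O(1)}D\log D$ samples, in time polynomial in their number, one can compute $\hat A$ such that, with probability at least $1-1/d$,

$$\max_{i,j}|\hat a_{ij}-a_{ij}|\le\tau .$$

In particular, if all weights have magnitude at most $K$, then $K^{O(1)}d\log d$ samples give the exact edge set, however dense it is.

*Proof.* See Appendix B. ∎

For sparse DAGs with well-scaled data, a linear program can replace the cleaning steps.

**Theorem 3.** Let the model be $K$-regular. Assume that $\operatorname{Var}x_j\le K$ for all $j$, and that all rows and columns of $I-A$ have $\ell^1$-norm at most $K$. Then the edge set can be computed in polynomial time from $K^{O(1)}\log d$ samples, with probability at least $1-1/d$.

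*Proof.* See Appendix C. ∎

### 3.4 Lower bounds

The dependence on $d$ is optimal for the order in Theorem 1 and for the edge set in Theorem 2.

**Theorem 4.** Consider the model of Section 2.2 with fixed $p$, fixed $\sigma_c>0$, and $\sigma_x=0$.

1. If $n\le d-2$, no estimator returns a topological order with probability at least $2/3$ for all DAGs whose weights have magnitude at least $1$.
2. An estimator that returns the edge set with probability at least $1/2$, for all DAGs whose weights have magnitude in $[1/2,3/2]$, needs $n=\Omega(d\log d)$.

*Proof.* See Appendix D. ∎

## 4 Related work

**Independent errors.** LiNGAM (Shimizu et al., 2006) identifies linear SEMs with independent non-Gaussian errors. Learning one node at a time, as we do, follows DirectLiNGAM (Shimizu et al., 2011). The use of a last missing parent to avoid faithfulness is familiar from equal-variance models (Chen et al., 2019). Optimal sample sizes for sparse DAGs are given by Gao et al. (2022) and Oh et al. (2025), and Misiakos and Püschel (2025) prove consistency for time series with Laplacian inputs. All of these assume independent errors, which fails in (1).

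**Confounding and measurement noise.** Identifiability in our model is not new. Chen and Chan (2013) use cumulants to handle Gaussian confounders, and Zhang et al. (2018) study measurement noise. Wang and Drton (2023) allow non-Gaussian confounding between nonadjacent nodes. Schkoda et al. (2024) use ranks of cumulant matrices to find sources, which is the closest precedent for Lemma 3. Yu and Honorio (2026) obtain guarantees from a sparse plus low-rank decomposition. We know of no earlier polynomial-time guarantee with nearly linear sample size for dense DAGs and unstructured noise covariance.

**ICA.** Polynomial-time algorithms for ICA under unknown Gaussian noise are due to Arora et al. (2012) and Goyal et al. (2014), with larger polynomial sample bounds. Vempala and Xiao (2015) state a nearly linear bound for standard ICA, where whitening makes the mixing matrix orthogonal. Whitening does not have this effect under noise of unknown covariance. The quadratic lower bound of Auddy and Yuan (2025) concerns low-degree algorithms and general mixing matrices.

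**Techniques.** The matrices $B_y$ are the cumulant matrices of Cardoso and Souloumiac (1993). Higher moments have long served as instruments against measurement error (Geary, 1942; Lewbel, 1997). The potential argument in Lemma 2 is that of the relaxation method (Motzkin and Schoenberg, 1954). What we add is the way violated constraints are found: from the residual itself, with matrices that $O(d)$ samples estimate uniformly.

## 5 Broader Impact and Limitations

Our results are theoretical, and we report no experiments. The powers of $K$ are large and not optimized. In particular, the bounds are optimal in $d$ but not in the rate $p$ of the root causes.

The correlated part of the noise must be Gaussian, and the root causes must have comparable scale. Every node must have a root cause with nonzero fourth cumulant, so root causes confined to a fixed subset of nodes are not covered. Measurement noise enters $K$ after amplification by $I-A$. For dense DAGs with weights of constant size, it must therefore decrease with $d$ for the sample size to stay nearly linear. Finally, a factor acting strongly on all nodes is allowed in Theorems 1 and 3, but it makes $K$ large in Theorem 2.

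## 6 Conclusion

We gave finite-sample guarantees for learning DAGs from few root causes under Gaussian input noise, measurement noise, and hidden confounding. In regular models, the order can be learned from $\Theta(d)$ samples. With bounded weights and bounded noise covariance, the edges can be learned from $\Theta(d\log d)$ samples. Both are achieved in polynomial time, and both match the worst-case cost under uncorrelated noise.

## Appendix A: Uniform Estimation

We prove Lemma 1. We use the following consequence of Vershynin (2018, Theorem 4.6.1). For an isotropic random vector in $\mathbb R^d$ with sub-Gaussian norm $k$, and $0<\gamma\le1$, the empirical second-moment matrix of $O(k^4d/\gamma^2)$ samples is within $\gamma$ of the identity in operator norm, with probability at least $1-e^{-4d}$.

Let $\mathcal B=\{f:\|f\|\le3\rho\}$. For $t\ge2$, put $s=t^2$ and $\gamma=t^{-2}$. By (2), the cited bound applies to the whitened vector $x$ with $k=O(K)$. So $(Kt)^{O(1)}d$ samples give

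$$|\hat{\mathbb E}fh-\mathbb Efh|\le\gamma\quad\text{for all }f,h\in\mathcal B. \tag{8}$$

This implies the first claim of the lemma. It also shows that $\mathcal B$ contains every $y$ with $\|y\|_n\le2\rho$.

Write $\phi_t(u)=\min(u^2,t)$. The statistics $\hat{\mathbb E}\phi_s(f)$ and $\hat{\mathbb E}\phi_t(y)\phi_s(f)$ are averages of variables in $[0,s^2]$. Under (8), they and their expectations are $O(s^{3/2})$-Lipschitz in $y$ and $f$ with respect to $\|\cdot\|$.

Take a net of $\mathcal B\times\mathcal B$ whose mesh is a small constant times $\gamma s^{-3/2}$. It has $(Kt)^{O(d)}$ points. By Hoeffding's inequality and a union bound, $(Kt)^{O(1)}d$ samples put both statistics within $\gamma$ of their expectations on all of $\mathcal B\times\mathcal B$, except with additional probability $e^{-4d}$.

By (2), some $\mu=K^{O(1)}$ bounds $\mathbb Ef^4$ and $\mathbb Ey^4f^2$ for $y,f\in\mathcal B$. Since $0\le u^2-\phi_s(u)\le u^4/s$,

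$$0\le\hat{\mathbb E}\phi_t(y)f^2-\hat{\mathbb E}\phi_t(y)\phi_s(f)\le t\big(\hat{\mathbb E}f^2-\hat{\mathbb E}\phi_s(f)\big)\le t(\mu/s+2\gamma),$$

$$0\le\mathbb Ey^2f^2-\mathbb E\phi_t(y)\phi_s(f)\le\mu/t+t\mu/s .$$

Together these give $|\hat{\mathbb E}\phi_t(y)f^2-\mathbb Ey^2f^2|\le(3\mu+3)/t$. The other terms of $\hat B_y(f,f)$ are products of second moments, and by (8) their error is $K^{O(1)}\gamma$.

Choosing $t=(K/\delta)^{O(1)}$ gives $|\hat B_y(f,f)-B_y(f,f)|\le\delta$ whenever $\|y\|_n\le2\rho$ and $\|f\|_n\le1$. As $\hat B_y-B_y$ is symmetric, its operator norm is at most $\delta$. The failure probability is at most $2e^{-4d}\le e^{-3d}$. ∎

## Appendix B: Dense DAGs

We prove Theorem 2. A first batch of samples gives the order and clean forms that are jointly bounded. Cubic polynomials in these forms serve as instruments, and a second batch estimates their covariance with the data. We then iterate a correction on fresh batches and take the median of the iterates.

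Run Theorem 1 on the first batch with $\varepsilon=1/(100K^2)$, and assume the event of Lemma 1. Number the nodes in the order found, and let $P_j=\{1,\dots,j-1\}$. Since now $\|\operatorname{Cov}z\|\le2K$, every form satisfies

$$\|f\|^2\le2K\|[f]\|_2^2,\qquad\|f\|_n\le\rho\,\|[f]\|_2 . \tag{9}$$

We write $\circ$ for the entrywise product of matrices, and use Schur's inequality $\|F\circ F'\|\le\|F\|\|F'\|$.

**Lemma 4.** In polynomial time one can compute forms $y_j\in x_j+\mathcal H_{P_j}$ such that the matrix $U=I+E$ with columns $[y_j]$ satisfies $\|U\|\le6K$ and $\|E\circ E\circ E\|\le1/2$.

*Proof.* Let $Y\alpha=\sum_j\alpha_jy_j$ and $Z\alpha=\sum_j\alpha_jz_j$, viewed as maps from Euclidean $\mathbb R^d$ to the forms with norm $\|\cdot\|_n$. By (9), $\|Z\|\le\rho$. Start from the least-squares residuals. Then the potential $\Phi=\sum_j\|y_j-z_j\|_n^2$ is at most $d\rho^2$. We apply two kinds of update.

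If $\|Y\|>2\rho$, take a top singular pair $\alpha,f$ of $Y$. Replace each $y_j$ by $y_j-\rho\alpha_j\Pi_jf$, where $\Pi_j$ is the projection onto $\mathcal H_{P_j}$. Since $y_j-z_j\in\mathcal H_{P_j}$,

$$\sum_j\langle\alpha_j\Pi_jf,\,y_j-z_j\rangle_n=\langle f,(Y-Z)\alpha\rangle_n\ge\rho,\qquad\sum_j\|\alpha_j\Pi_jf\|_n^2\le1 .$$

So $\Phi$ decreases by at least $\rho^2$.

If $\|Y\|\le2\rho$ and some $y_j$ is not clean, apply a cleaning step to it. By Lemma 2, $\Phi$ decreases by at least $\eta^2/(4\beta^2)$.

After $K^{O(1)}d$ updates, $\|Y\|\le2\rho$ and all forms are clean. By (4), $\|U\|\le2\rho\sqrt{2K}\le6K$. Thus the rows and columns of $E$ have Euclidean norm at most $7K$. By Lemma 3, its entries have magnitude at most $\varepsilon$. All absolute row and column sums of $E\circ E\circ E$ are therefore at most $49K^2\varepsilon\le1/2$, which bounds its operator norm. ∎

From now on we condition on the first batch. For a pair $(x,x')$ of fresh samples, let $y_i'$ be the form $y_i$ evaluated at $x'$. Define the column vector $\psi$ of instruments by

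$$\psi_i=y_i^3-3\,y_i'^{\,2}\,y_i .$$

For every form $f$, evaluated at $x$, equation (3) gives

$$\mathbb E[\psi f]=M[f],\qquad M_{il}=\kappa_lU_{li}^3 . \tag{10}$$

The matrix $M$ is lower triangular. By Lemma 4, each leading principal submatrix of $M$ has smallest singular value at least $1/(2K)$.

**Lemma 5.** For every form $f$, we have $\|\mathbb E[\psi\psi^\top f^2]\|\le K^{O(1)}\|f\|^2$.

*Proof.* Assume $\|f\|=1$, and let "bounded" mean at most $K^{O(1)}$. Let the row vector $\xi$ list $c$, $c'$, and the standard normal variables that generate $g$ and $g'$. Its entries are independent and symmetric, and their cumulants up to order eight are bounded. Write

$$(y_1,\dots,y_d)=\xi V,\qquad(y_1',\dots,y_d')=\xi V',\qquad f=\xi v .$$

By Lemma 4, (2), and $\|\operatorname{Cov}g\|\le K$, the norms $\|V\|$, $\|V'\|$, and $\|v\|_2$ are bounded.

The entry $\mathbb E[\psi_i\psi_kf^2]$ is a fixed combination of four moments. Each has three factors indexed by $i$, three indexed by $k$, and two factors $f$. Expand each moment as a sum, over the partitions of its eight factors, of the product of the joint cumulants of the blocks. Blocks of odd size contribute zero by symmetry. The cumulant of a block of size $r$ is a sum over the entries of $\xi$: the $r$-th cumulant of the entry times the product of its coefficients in the $r$ factors. There are three kinds of block.

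- A block with both an $i$-factor and a $k$-factor gives a matrix $F^\top\Lambda F'$. Here $F$ and $F'$ are entrywise products of copies of $V$ and $V'$, and $\Lambda$ is diagonal with bounded entries. This matrix has bounded operator norm.
- A block with factors of only one index gives a vector with bounded entries. If the block also contains $f$, the vector has the form $F^\top\Lambda v$ and so has bounded Euclidean norm.
- The block $\{f,f\}$ gives the scalar $1$.

Suppose a partition has a block of the first kind. Then its term is an entrywise product of matrices of bounded norm, with rows and columns rescaled by bounded numbers. So its operator norm is bounded.

Otherwise, since there are three $i$-factors and all blocks are even, some block contains an $i$-factor together with $f$. The same holds for $k$. The term is then the outer product of two vectors of bounded Euclidean norm.

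The number of partitions is an absolute constant, so the lemma follows. ∎

**Lemma 6.** From $K^{O(1)}d\log d$ fresh pairs one can compute a matrix $\hat H$ such that $\hat M=\hat H(I-A)$ satisfies $\|\hat M-M\|\le1/(8K)$, with probability at least $1-d^{-3}$.

*Proof.* Let $\hat\Sigma$ be the second-moment matrix of the first batch, and put $q=(x\hat\Sigma^{-1}x^\top)^{1/2}$. Lemma 1 gives $\mathbb Eq^2\le2d$. Every form satisfies $|f|\le q\|f\|_n$ pointwise, so (9) gives $\|z\|_2\le\rho q$.

For a threshold $\theta$, let $\chi$ be the indicator of the event $\|\psi\|_2\,q\le\theta d$. Let $\hat H$ be the average of $\chi\psi x$ over the pairs. Then $\hat M$ is the average of $S=\chi\psi z$, while $M=\mathbb E[\psi z]$.

Since $\mathbb E\|\psi\|_2^2\le K^{O(1)}d$, the Markov and Cauchy–Schwarz inequalities give $\mathbb P(\chi=0)\le K^{O(1)}/\theta$. For unit vectors $\alpha,v$, Lemma 5 and (9) give

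$$\big|\mathbb E[(1-\chi)(\alpha^\top\psi)(zv)]\big|\le K^{O(1)}\,\mathbb P(\chi=0)^{1/2}.$$

So a threshold $\theta=K^{O(1)}$ ensures $\|\mathbb ES-M\|\le1/(16K)$.

We have $\|S\|\le\rho\theta d$. Summing Lemma 5 over $f=z_1,\dots,z_d$ gives $\|\mathbb ESS^\top\|\le K^{O(1)}d$. Taking the trace in Lemma 5 with $f=zv$ gives the same bound for $\|\mathbb ES^\top S\|$.

We now use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S_k$ be independent centered $d\times d$ matrices with $\|S_k\|\le\ell$, and let $\|\sum\mathbb ES_kS_k^\top\|$ and $\|\sum\mathbb ES_k^\top S_k\|$ be at most $w$. Then

$$\mathbb P\Big(\Big\|\sum_kS_k\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2w+2\ell u/3}\Big).$$

With $K^{O(1)}d\log d$ pairs, this gives $\|\hat M-\mathbb ES\|\le1/(16K)$ with the stated probability. ∎

*Proof of Theorem 2.* Condition also on the second batch, and assume the event of Lemma 6. Fix $j\ge2$ and write $P=P_j$. Since $P$ is closed, $\hat M_{PP}=\hat H_{PP}(I-A)_{PP}$. The smallest singular value of $\hat M_{PP}$ is at least $3/(8K)$. Hence

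$$G=I-\hat M_{PP}^{-1}M_{PP}\quad\text{satisfies}\quad\|G\|\le1/3 .$$

Start from $f_0=y_j$. In round $r=0,\dots,L-1$, let $\hat h_r$ be the average of $\psi_Pf_r$ over $m$ fresh pairs, and set

$$f_{r+1}=f_r-x_P\hat H_{PP}^{-1}\hat h_r .$$

For $i<j$, let $\hat a_{ij}$ be minus the median of the coefficients of $x_i$ in $f_0,\dots,f_{L-1}$. All other entries of $\hat A$ are zero. The same batches serve all $j$.

Write $f_r=z_j+z_P\Delta_r$. We have $x_P\hat H_{PP}^{-1}=z_P\hat M_{PP}^{-1}$. By (10) and the triangularity of $M$, the mean of $\hat h_r$ given the past is $M_{PP}\Delta_r$. Therefore

$$\Delta_{r+1}=G\Delta_r+\zeta_r .$$

Given the past, $\zeta_r$ is centered. By Lemma 5 and (9), its covariance is at most $\nu(1+\|\Delta_r\|_2^2)I$, where $\nu=K^{O(1)}/m$.

Fix $i<j$, and let $\alpha^\top$ be row $i$ of $(I-A)_{PP}$. As in (7), the error in the coefficient of $x_i$ in round $r$ is $\alpha^\top\Delta_r$. Consider the positive definite quadratic form

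$$Q(\Delta)=\|\Delta\|_2^2+\tau^{-2}\sum_{k\ge0}2^k\big(\alpha^\top G^k\Delta\big)^2 .$$

It satisfies $Q(G\Delta)\le Q(\Delta)/2$, and its trace is at most $d+\tau^{-2}R^2\sum_k(2/9)^k\le2D$. Put $Q_r=Q(\Delta_r)$, and choose $m=K^{O(1)}D$ so that $2D\nu\le0.001$. Then

$$\mathbb E[Q_{r+1}\mid\text{past}]\le Q_r/2+2D\nu(1+Q_r)\le0.501\,Q_r+0.001 .$$

Call round $r$ *bad* if $Q_r>1$. In every other round, the error is at most $\tau$. For $W_r=Q_r+0.1$, the last display bounds the conditional mean of $W_{r+1}$ by $0.55\,W_r$ in a bad round, and by $1.01\,W_r$ otherwise. If $N$ is the number of bad rounds, iterated conditioning gives

$$\mathbb E\big[W_L\,0.55^{-N}\,1.01^{-(L-N)}\big]\le W_0 .$$

We have $W_L\ge0.1$. Also $\|\Delta_0\|_2\le7K$, so $W_0\le100K^2D$. Markov's inequality now yields

$$\mathbb P(N\ge L/2)\le10\,W_0\,(0.55\cdot1.01)^{L/2}\le1000K^2D\,(3/4)^L .$$

This is at most $d^{-4}$ for some $L=O(\log(KD))$. When $N<L/2$, the median has error at most $\tau$.

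A union bound over $i<j$ bounds the total failure probability by $e^{-3d}+d^{-3}+d^{-2}/2\le1/d$. The total number of samples is $K^{O(1)}D\log D$. For the last claim, take $R=K\sqrt d$ and $\tau=1/(3K)$, and threshold at $1/(2K)$. ∎

## Appendix C: Sparse DAGs

We prove Theorem 3. Let $\delta$ be a small inverse power of $K$. By (2), all products of two or four coordinates of $x$ have variance $K^{O(1)}$. Estimate each of their means by the median of $O(\log d)$ group averages. With $(K/\delta)^{O(1)}\log d$ samples, this determines every $\operatorname{cum}(x_a,x_b,x_u,x_v)$ within $\delta$, with probability at least $1-1/d$. Extend these estimates multilinearly to a map $\widehat{\operatorname{cum}}$ on forms.

Let $P$ be closed and $j\notin P$. By linear programming, search for $y=xw\in x_j+\mathcal H_P$ with

$$\|w\|_1\le K,\qquad|\widehat{\operatorname{cum}}(y,x_a,x_b,x_u)|\le K\delta\quad\text{for all }a,b,u\in P .$$

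Skip $j$ if there is no solution. If $j$ is ready, then $z_j$ is a solution.

For any solution, the true cumulants in these constraints are at most $2K\delta$ in magnitude. Each $z_l$ with $l\in P$ is a combination of $x_P$ with coefficients of $\ell^1$-norm at most $K$. Hence $|\kappa_l[y]_l|=|\operatorname{cum}(y,z_l,z_l,z_l)|\le2K^4\delta$, and so $|[y]_l|\le2K^5\delta$.

Now consider the $2\times2$ minors of the matrix $\big(B_y(x_a,x_b)\big)_{a,b}$. Its entries are bounded by $K^{O(1)}$, so $\widehat{\operatorname{cum}}$ gives each minor within $K^{O(1)}\delta$.

- If $j$ is ready, the matrix is entrywise within $K^{O(1)}\delta$ of the rank-one matrix $(\kappa_jT_{ja}T_{jb})_{a,b}$. This follows from (3) and $\|[x_a]\|_2\le K$. So all minors are at most $K^{O(1)}\delta$ in magnitude.
- If $j$ is not ready, the matrix (6) has determinant at least $K^{-4}$ in magnitude. A minor is multilinear in the four forms that index it. Expanding $z_j$ and $z_l$ in terms of $x$ therefore gives a minor of magnitude at least $K^{-8}$.

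For $\delta=K^{-O(1)}$ the two cases are distinguished, so we can append ready nodes one at a time. By (7), each weight is estimated within $2K^6\delta<1/(2K)$, and thresholding gives the edges. ∎

## Appendix D: Lower Bounds

We prove Theorem 4.

**Order.** Take $d-2$ sources and two further nodes $u,v$. A fair coin decides whether the edge of weight $1$ between them is $u\to v$ or $v\to u$. Draw the vectors $b,b'$ of total effects of the sources on $u$ and $v$ independently from $\mathcal N(0,t^2I)$. The direct weights are $(b,\,b'-b)$ in the first case and $(b-b',\,b')$ in the second. As $t\to\infty$, all of them have magnitude at least $1$ with probability tending to one.

Let $X_S$ be the $n\times(d-2)$ data matrix of the sources. It has full row rank almost surely, because $\sigma_c>0$ and $n\le d-2$. Let $Z_u,Z_v$ be the columns of errors at $u,v$. In the two cases, the remaining data columns are

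$$(X_Sb+Z_u,\ X_Sb'+Z_u+Z_v)\qquad\text{and}\qquad(X_Sb+Z_u+Z_v,\ X_Sb'+Z_v).$$

Given $X_S,Z_u,Z_v$, these are Gaussian. Their means do not depend on $t$, and their common nonsingular covariance is proportional to $t^2$. So their total variation distance tends to zero. By dominated convergence, the same holds without conditioning.

A topological order reveals the coin. The average success probability of any estimator is therefore at most $1/2+o(1)$, which proves part 1.

**Edges.** Let $m$ be the largest even number with $2m+1\le d$. Take a hub $0$, middle nodes $1,\dots,m$, and $m$ sinks. Any remaining nodes are isolated. The hub points to middle node $l$ with weight $s_l=(-1)^l$, and every middle node points to every sink with weight $1$. Call the law of one sample $\mathbb P_0$.

For a sink $j$, obtain $\mathbb P_j$ by adding the edge $0\to j$ with weight $1$ and changing the weight of each edge $l\to j$ to $1-s_l/m$. These $m$ models have distinct edge sets and admissible weights. Relative to $\mathbb P_0$, only the equation of $j$ changes, by the shift

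$$x_0-\frac1m\sum_ls_lx_l=-\frac1m\sum_ls_lz_l .$$

This shift has mean zero and second moment at most $(1+\sigma_c^2)/m$.

Shifting $\mathcal N(0,\sigma_c^2)$ by $\theta$ gives Kullback–Leibler divergence $\theta^2/(2\sigma_c^2)$, and adding the independent root cause cannot increase it. Thus

$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le\frac{1+\sigma_c^2}{2\sigma_c^2m}.$$

By Fano's inequality, identifying a uniformly random $j$ with probability at least $1/2$ requires

$$\frac{n(1+\sigma_c^2)}{2\sigma_c^2m}+\log2\ge\frac12\log m .$$

Hence $n=\Omega(d\log d)$. ∎
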